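\documentclass[pra,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Hamming-Like Bounds for Degenerate Codes:\\ Qubit Stabilizer Codes of Every Length and Long Nonadditive Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nemec and Tansuwannont proved that a sufficiently long $t$-error-correcting qubit stabilizer code with $\ell$ independent stabilizers of weight at most $2t$ obeys a Hamming-like bound, in which $\ell$ logical qubits are lost and the error ball is shortened by $2t\ell$ coordinates. We remove the length threshold for all codes that encode at least one qubit, and we reduce the shortening to $\lceil(4t+1)\ell/3\rceil$ coordinates. For $t=1$ the new bound is met with equality by infinitely many degenerate codes. An analogous bound holds in every prime local dimension when the shortened length is at least $7t$. We also treat nonadditive codes. For fixed $t$ and any fixed local dimension $q$, the dimension of a degenerate code of length $n$ is at most $1-q^{-t}+O(1/n)$ times the quantum Hamming bound. This constant is optimal for $q=2$ and $t=1$.
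\end{abstract}

\maketitle

\section{Introduction}

A quantum code is degenerate when the errors it corrects act on it in a linearly dependent way. For such a code the sphere-packing proof of the quantum Hamming bound \cite{EM,KL} fails, and for three decades it was unknown whether the bound itself could fail. Zhang and Chen recently proved that it cannot \cite{ZC1,ZC2}. Degeneracy therefore gains nothing over this bound, and one may ask how much it must lose.

Nemec and Tansuwannont \cite{NT} gave an answer for long qubit stabilizer codes. For local dimension $q$, write
\begin{equation}
V_t(m)=\sum_{i=0}^{t}(q^2-1)^i\binom{m}{i}.
\end{equation}
Their main theorem provides a threshold $N(\ell,t)$ such that an $[\![n,k,2t+1]\!]$ stabilizer code with $n\geq N(\ell,t)$ and with $\ell$ independent stabilizers of weight at most $2t$ satisfies
\begin{equation}\label{eq:NT}
k\leq n-\ell-\log_2V_t(n-2t\ell).
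\end{equation}
They asked whether the case $\ell=1$ holds at all lengths when $t>1$, whether it extends to nonbinary codes, and whether anything similar is true of nonadditive codes.

In this paper we strengthen Eq.~\eqref{eq:NT} and address all three questions. Theorem~\ref{thm:all} shows that every such stabilizer code with $k\geq1$ satisfies
\begin{equation}\label{eq:main}
k\leq n-\ell-\log_2V_t\!\left(n-\left\lceil\frac{(4t+1)\ell}{3}\right\rceil\right)
\end{equation}
whenever the argument of $V_t$ is nonnegative. For $t=1$ the coefficient $5/3$ cannot be lowered. Theorem~\ref{thm:prime} gives a corresponding bound for every prime $q$, when the argument of $V_t$ is at least $7t$. Theorem~\ref{thm:nonadd} needs no stabilizer structure. It implies that for all $q\geq2$ and $t\geq1$ there is an integer $c=c(q,t)$ such that every degenerate $t$-error-correcting code of dimension $K$ and length $n\geq c$ satisfies
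\begin{equation}\label{eq:nonadd}
K\,V_t(n-c)\leq\left(1-q^{-t}\right)q^n.
\end{equation}

\section{Degenerate Codes}

Throughout, $q\geq2$ and $t\geq1$ are integers and $\gamma=q^2-1$. On $(\mathbb{C}^q)^{\otimes n}$ we use the normalized trace $\tau=q^{-n}\tr$ and the norms $\|F\|_p=\tau(|F|^p)^{1/p}$. The generalized Pauli operators $W_x$, indexed by \emph{labels} $x\in(\Z_q^2)^n$, form an orthonormal basis of the operators. They satisfy $W_xW_sW_x^\dagger=\omega^{\langle x,s\rangle}W_s$, where $\omega=e^{2\pi i/q}$ and $\langle\cdot,\cdot\rangle$ is the symplectic form. The weight $\wt(x)$ is the number of qudits on which $x$ is nonzero. An operator has \emph{degree} at most $t$ if it is a linear combination of the $W_x$ with $\wt(x)\leq t$.

Let $P$ be the projector onto a code of dimension $K$, and put $\lambda_s=\tr(W_sP)/K$ for every label $s$. By the Knill--Laflamme conditions \cite{KL}, the code corrects $t$ errors exactly when
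\begin{equation}\label{eq:KL}
PW_sP=\lambda_sP\qquad\text{for all $s$ with }\wt(s)\leq2t.
\end{equation}
The code is \emph{degenerate} if the Gram matrix of the operators $W_xP$ with $\wt(x)\leq t$ is singular. Equivalently, $EP=0$ for some nonzero operator $E$ of degree at most $t$. We call such an $E$ a \emph{relation} of the code.

A \emph{stabilizer} of a code, additive or not, is a Pauli operator that acts on it as a scalar. For prime $q$, stabilizers are \emph{independent} if their labels are linearly independent. A stabilizer code is degenerate precisely when it has a stabilizer of weight between $1$ and $2t$. The relations of a nonadditive code need not be confined to a few qudits. For example, a qubit code spanned by superpositions of strings of Hamming weight $w$ has the relation $\sum_iZ_i-(n-2w)\id$.

\section{Quantum Hamming Bound}

The quantum Hamming bound is the inequality
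\begin{equation}\label{eq:QHB}
K\,V_t(n)\leq q^n
\end{equation}
for $t$-error-correcting codes with $K>1$. Gottesman proved it for degenerate qubit stabilizer codes with $t\leq2$ by counting errors away from the low-weight stabilizers \cite{G96,G97}, and Eq.~\eqref{eq:NT} rests on the same count. A second line of work uses the quantum MacWilliams identities \cite{SL}. It yielded an asymptotic form of the bound \cite{AL}, then the bound itself for fixed $t$ and large $n$ \cite{LX}, and then for qubit codes of distance below $127$ \cite{DAL}.

Zhang and Chen proved Eq.~\eqref{eq:QHB} for all qubit codes with $K>1$ \cite[Theorem 1]{ZC1}, and afterwards for all $q$ \cite{ZC2}. Grishin and Zabokritskiy \cite{GZ} gave an independent proof, which also extends the strengthened bounds of Yu, Lai, and Oh \cite{YLO} to all codes with $K>1$. These bounds depend only on the length, the distance, and $q$, so they do not separate degenerate codes from nondegenerate ones.

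We will combine the two lines of work. For a set $\cE$ of labels, let
\begin{equation}
\widehat{\cE}(s)=\sum_{x\in\cE}\omega^{\langle x,s\rangle},\qquad
N_{\cE}(s)=\#\{(x,y)\in\cE^2:x-y=s\}.
\end{equation}
The next identity is a form of the MacWilliams identities. Its special case in which $\cE$ is a Hamming ball underlies \cite{LX,ZC1}.

\begin{lemma}\label{lem:mw}
If a code corrects $t$ errors and all labels in $\cE$ have weight at most $t$, then
\begin{equation}
K\sum_s|\lambda_s|^2\,|\widehat{\cE}(s)|^2=q^n\sum_s|\lambda_s|^2N_{\cE}(s).
\end{equation}
\end{lemma}
\begin{proof}
Let $g=q^nP/K=\sum_s\overline{\lambda_s}W_s$. Then
\begin{equation}\label{eq:twirl}
\sum_{x\in\cE}W_xgW_x^\dagger=\sum_s\overline{\lambda_s}\,\widehat{\cE}(s)W_s.
\end{equation}
By Eq.~\eqref{eq:KL}, $\tau(W_xgW_x^\dagger W_ygW_y^\dagger)=q^n|\lambda_{x-y}|^2/K$ for $x,y\in\cE$. Taking squared $2$-norms in Eq.~\eqref{eq:twirl} gives the identity.
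\end{proof}

Let $B$ be the set of labels of weight at most $t$ in $(\Z_q^2)^m$, and let $s$ have weight $j$. The numbers $L(j)=\widehat{B}(s)$ and $I(j)=N_B(s)$ depend on $s$ only through $j$, and
\begin{equation}\label{eq:lloyd}
L(j)=[z^t]\,(1-z)^{j-1}(1+\gamma z)^{m-j}.
\end{equation}
Put $\nu(x)=\wt(x)-\wt(x-s)$. The involution $x\mapsto s-x$ of $B\cap(B+s)$ changes the sign of $\nu$, and every $x\in B$ with $\nu(x)\geq0$ lies in $B+s$. Hence
\begin{equation}\label{eq:inter}
I(j)=\#\{x\in B:\nu(x)\geq0\}+\#\{x\in B:\nu(x)>0\}.
\end{equation}

We call an integer $m\geq0$ \emph{admissible}, for the given $q$ and $t$, if
\begin{equation}\label{eq:adm}
V_t(m)\,I(j)\leq L(j)^2\qquad\text{for }0\leq j\leq\min(m,2t).
\end{equation}
This is the criterion of Li and Xing \cite{LX}, which Zhang and Chen verified for $q=2$ and $m\geq6t-1$ \cite{ZC1}. It is enough for us that every $m\geq7t$ is admissible for every $q$. Lemma~\ref{lem:adm} in the Appendix gives a short proof.

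\section{New Bounds for Degenerate Stabilizer Codes}

Counting errors gives a bound only after \emph{all} low-weight stabilizers have been taken into account, and their supports may cover the whole code. This is the origin of the threshold in \cite{NT}. We take into account only the given stabilizers, and use Lemma~\ref{lem:mw} to control any remaining degeneracy. We also keep some errors inside the supports of the given stabilizers, as provided by the following lemma.

\begin{lemma}\label{lem:G}
Let $q$ be prime, and let $D$ be the span of labels $s_1,\dots,s_\ell$ whose weights sum to $\sigma$. There is a subgroup $G=G_1\times\dots\times G_n$ of $(\Z_q^2)^n$, with $a$ factors of order $q^2$, $b$ factors of order $q$, and all other factors trivial, such that $G$ is orthogonal to $D$, $G\cap D=\{0\}$, and
\begin{equation}\label{eq:ab}
(q+1)a+b\geq(q+1)n-q\sigma-\ell.
\end{equation}
\end{lemma}
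\begin{proof}
Call a qudit \emph{free}, \emph{private}, or \emph{shared} according as it lies in the support of none, exactly one, or at least two of the labels $s_u$. For each $s_u$ that has a private qudit, mark one such qudit. Put $G_i=\Z_q^2$ if $i$ is free. If $i$ is an unmarked private qudit of $s_u$, let $G_i$ be generated by the $i$-th coordinate of $s_u$. Otherwise put $G_i=0$. Then $G$ is orthogonal to $D$.

Suppose that $\sum_uc_us_u\in G$. The marked qudits show that $c_u=0$ whenever $s_u$ has a private qudit. The remaining labels are supported on shared qudits, where $G$ vanishes, so the sum is zero.

If there are $n_1$ private and $n_2$ shared qudits, then $n_1+2n_2\leq\sigma$, $a=n-n_1-n_2$, and $b\geq n_1-\ell$. Thus $(q+1)a+b\geq(q+1)n-qn_1-(q+1)n_2-\ell$, and Eq.~\eqref{eq:ab} follows from $q+1\leq2q$.
\end{proof}

\begin{theorem}\label{thm:prime}
Let $q$ be prime. Suppose that a $t$-error-correcting code of length $n$ and dimension $K$, additive or not, has $\ell$ independent stabilizers whose weights sum to $\sigma$. If $m$ is admissible, in particular if $m$ is an integer with $m\geq7t$, and if
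\begin{equation}
m\leq n-\frac{q\sigma+\ell}{q+1},
\end{equation}
then $K\,V_t(m)\leq q^{n-\ell}$.
\end{theorem}
\begin{proof}
Take $D$ and $G$ from Lemma~\ref{lem:G}. By Eq.~\eqref{eq:ab}, $m\leq a+\lfloor b/(q+1)\rfloor$. We can therefore choose $m$ disjoint \emph{cells}, each of which is either one free qudit or a block of $q+1$ qudits with $|G_i|=q$. A cell of either kind supports exactly $\gamma=(q+1)(q-1)$ elements of $G$ of weight one. Let $\cE\subseteq G$ consist of all sums of at most $t$ such elements from distinct cells. Identifying the $\gamma$ elements in each cell with the nonzero elements of $\Z_q^2$ gives a bijection $\pi:\cE\to B$, which we take to be the identity on the free cells.

Fix $s\in\cE-\cE$. Let $J$ be the set of free cells on which $s$ is nonzero, and put $j(s)=|J|\leq\min(m,2t)$. We regard the restriction $s_J$ as a label in $(\Z_q^2)^m$. The symplectic form vanishes on each $G_i$ of order $q$, so $\langle x,s\rangle=\langle\pi(x),s_J\rangle$ for $x\in\cE$. Consequently
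\begin{equation}\label{eq:hat}
\widehat{\cE}(s)=L(j(s)).
\end{equation}

Next define $\nu$ on $B$ using the label $s_J$, and consider the pairs $(x,y)\in\cE^2$ with $x-y=s$. A pair with $\wt(x_J)\geq\wt(y_J)$ is determined by $x$, and it has $\nu(\pi(x))\geq0$. Any other pair is determined by $y$, and it has $\nu(-\pi(y))=\wt(y_J)-\wt(x_J)>0$. By Eq.~\eqref{eq:inter},
\begin{equation}\label{eq:N}
N_{\cE}(s)\leq I(j(s)).
\end{equation}

For $d\in D$ we have $|\lambda_{s+d}|=|\lambda_s|$, because $W_d$ is a stabilizer. We also have $\widehat{\cE}(s+d)=\widehat{\cE}(s)$, because $G$ is orthogonal to $D$. Since $G\cap D=\{0\}$, the cosets $s+D$ with $s\in\cE-\cE$ are disjoint, and each has $q^\ell$ elements. Keeping only these cosets on the left side of Lemma~\ref{lem:mw}, and using Eqs.~\eqref{eq:hat} and \eqref{eq:N}, we obtain
\begin{equation}
Kq^\ell\sum_{s\in\cE-\cE}|\lambda_s|^2L(j(s))^2\leq q^n\sum_{s\in\cE-\cE}|\lambda_s|^2I(j(s)).
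\end{equation}
By Eq.~\eqref{eq:adm}, the sum on the left is at least $V_t(m)$ times the sum on the right. The latter is positive because of the term $s=0$, so it can be cancelled.
\end{proof}

For qubit stabilizer codes the admissibility hypothesis can be removed. When $t\geq2$ and too few cells are available, we give up one stabilizer. This costs a factor of two, which the longer error ball repays.

\begin{theorem}\label{thm:all}
Suppose that an $[\![n,k]\!]$ qubit stabilizer code with $k\geq1$ corrects $t$ errors and has at least $\ell$ independent stabilizers of weight at most $2t$. If $m_\ell=n-\lceil(4t+1)\ell/3\rceil$ is nonnegative, then
\begin{equation}
k\leq n-\ell-\log_2V_t(m_\ell).
\end{equation}
\end{theorem}
\begin{proof}
First let $t\geq2$. We use induction on $\ell$. The case $\ell=0$ is Eq.~\eqref{eq:QHB}, which follows from Theorem~\ref{thm:prime} for $n\geq7t$ and from \cite[Theorem 1]{ZC1} for $n<7t$. Let $\ell\geq1$. If $m_\ell$ is admissible, Theorem~\ref{thm:prime} applies, since $\sigma\leq2t\ell$. Otherwise put $v=\lfloor(4t+1)/3\rfloor$ and note that $m_{\ell-1}\geq m_\ell+v$. The induction hypothesis, the integrality of $k$, and Lemma~\ref{lem:growth} in the Appendix give
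\begin{equation}
n-k-(\ell-1)\geq\lceil\log_2V_t(m_\ell+v)\rceil\geq\log_2V_t(m_\ell)+1,
\end{equation}
as required.

Now let $t=1$. Let $D$ be the span of the labels of all stabilizers of weight at most two, and choose a basis of $D$ among these labels. Put $\ell^*=\dim D\geq\ell$ and $r=n-k-\ell^*$. The labels orthogonal to $D$ have at most $2^r$ different syndromes. Two labels of weight at most one have the same syndrome only if their difference lies in $D$. Counting the labels of weight at most one in the group $G$ of Lemma~\ref{lem:G}, we get
\begin{equation}\label{eq:count}
2^r\geq1+3a+b\geq3n-5\ell^*+1.
\end{equation}

We claim that $r\geq2$. Form a multigraph on the $n$ qubits with one edge or loop for the support of each basis label. It has $\ell^*$ edges, so at least $n-\ell^*=k+r$ of its components are trees, possibly single vertices. In each tree choose a vertex of degree at most one, and a weight-one label on that vertex orthogonal to $D$. No element of $D$ has weight exactly one on a tree, since a nonempty set of edges of a tree has at least two leaves. The chosen labels and the zero label therefore have distinct syndromes. Thus $2^r\geq k+r+1\geq r+2$, which proves the claim.

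Put $i=\ell^*-\ell$. By Eq.~\eqref{eq:count}, $V_1(m_\ell)=3m_\ell+1\leq2^r+5i$. Since $r\geq2$, this is at most $2^{r+i}=2^{n-k-\ell}$ unless $(r,i)=(2,1)$. In that case $3m_\ell+1\leq9$ forces $3m_\ell+1\leq7<2^{r+i}$.
\end{proof}

We have $\lceil(4t+1)\ell/3\rceil\leq2t\ell$, with strict inequality when $(2t-1)\ell\geq3$. In particular, for $k\geq1$, Eq.~\eqref{eq:NT} holds for all $n\geq2t\ell$. A code with $k\geq1$ has $n\geq4t+1$ by the quantum Singleton bound \cite{KL}, so for $\ell=1$ no condition on the length remains.

\begin{corollary}\label{cor:all}
Every degenerate $[\![n,k,2t+1]\!]$ qubit stabilizer code with $k\geq1$ satisfies
\begin{equation}
k\leq n-1-\log_2V_t\!\left(n-\left\lceil\frac{4t+1}{3}\right\rceil\right)\leq n-1-\log_2V_t(n-2t).
\end{equation}
\end{corollary}

For $t=1$, the following codes show that the coefficient $5/3$ in Theorem~\ref{thm:all} cannot be replaced by a smaller number.

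\begin{proposition}\label{prop:sharp}
Let $p\geq2$ be an integer, let $n_0=(4^p-1)/3$, and let $1\leq u\leq n_0$. There is a single-error-correcting qubit stabilizer code with $n=n_0+5u$ and $n-k=2p+3u$ that has $\ell=3u$ independent stabilizers of weight two. It meets Eq.~\eqref{eq:main} with equality.
\end{proposition}
\begin{proof}
Start with a perfect $[\![n_0,n_0-2p,3]\!]$ code \cite{CRSS}, in which the weight-one errors have distinct nonzero syndromes. Replace each of $u$ chosen qubits by three pairs of qubits, indexed by $T\in\{X,Y,Z\}$. Give pair $T$ the stabilizer $T\otimes T$. Name the logical Pauli operators $\overline F_T$ of this two-qubit code so that $\overline T_T=T\otimes\id$. In each old generator, replace the factor $F$ on a chosen qubit by $\overline F_X\otimes\overline F_Y\otimes\overline F_Z$. Three is odd, so commutation is preserved, and we obtain $2p+3u$ independent commuting generators.

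Consider a nontrivial Pauli error of weight at most two that commutes with the pair stabilizers. If it lies inside one pair or on one unchanged qubit, it is either a pair stabilizer or has the syndrome of a weight-one error of the old code. Otherwise it is a product of two weight-one errors, each on an unchanged qubit or of type $T$ on a pair $T$. These have the syndromes of two different weight-one errors of the old code. In every case the error is a stabilizer or is detected. Finally, $m_\ell=n_0$ and $V_1(n_0)=4^p=2^{n-k-\ell}$.
\end{proof}

\section{New Bounds for Degenerate Nonadditive Codes}

A relation $E$ may involve every qudit, in which case no errors lie away from its support. However, a random error of weight at most $t$ changes $E$ very little. The corrupted code therefore stays close to the span of the singular vectors of $E$ with small singular values. We need to bound the dimension of that span uniformly in $n$.

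\begin{proposition}\label{prop:sv}
For all $q\geq2$ and $t\geq0$ there is $\epsilon=\epsilon(q,t)>0$ with the following property. For every operator $E$ of degree at most $t$, on any number of qudits, at least a fraction $q^{-t}$ of the singular values of $E$ are at least $\epsilon\|E\|_2$.
\end{proposition}

The proof is in the Appendix. The fraction $q^{-t}$ is optimal, as a rank-one projector on $t$ qudits shows. An earlier result of this type is the quantum Schwartz--Zippel lemma of Montanaro and Osborne, by which a nonzero Hermitian operator of degree $t$ on $n$ qubits has rank at least $e^{-2t}2^n$ (see \cite{MO} and \cite[Corollary 16]{Mon}).

\begin{theorem}\label{thm:nonadd}
For all integers $q\geq2$, $t\geq1$, and $\ell\geq1$ there is a positive integer $c=c(q,t,\ell)$ with the following property. If a $t$-error-correcting code of dimension $K$ and length $n\geq c$ has $\ell$ relations that act on pairwise disjoint sets of qudits, then
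\begin{equation}
K\,V_t(n-c)\leq\left(1-q^{-t}\right)^{\ell}q^n.
\end{equation}
In particular, taking $\ell=1$, every degenerate code of length $n\geq c$ satisfies Eq.~\eqref{eq:nonadd}.
\end{theorem}
\begin{proof}
Scale the relations so that $\|E_i\|_2=1$, and put $H=\sum_{i=1}^\ell E_i^\dagger E_i$ and $\mu=(1-q^{-t})^\ell$. Then $H\geq0$, $HP=0$, and $H$ has degree at most $2t$. Lemma~\ref{lem:hyper} in the Appendix gives $\|H\|_2\leq\sum_i\|E_i\|_4^2\leq\ell\beta$, where $\beta=(4q^3)^t$. Let $\Pi$ be the spectral projector of $H$ for the interval $[0,\epsilon^2)$. The summands of $H$ are positive semidefinite and act on different tensor factors, so Proposition~\ref{prop:sv} gives
\begin{equation}\label{eq:Pi}
\tau(\Pi)\leq\mu,\qquad\text{while}\qquad\id\leq\Pi+\epsilon^{-2}H.
\end{equation}

Assume $n\geq8t^2$, and put $\delta=4t^2/n\leq1/2$ and $V=V_t(n)$. Let $\cE$ be the set of all labels of weight at most $t$, and put $u_s=\widehat{\cE}(s)/V$. If $1\leq\wt(s)\leq2t$, a uniformly random element of $\cE$ meets the support of $s$ with probability at most $2t\cdot t/n=\delta/2$. In any pair with difference $s$, at least one member meets this support. For such $s$ we therefore have
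\begin{equation}\label{eq:small}
|u_s-1|\leq\delta,\qquad N_{\cE}(s)\leq\delta V.
\end{equation}

Let $g=q^nP/K$ and $h=V^{-1}\sum_{x\in\cE}W_xgW_x^\dagger$. Then $h\geq0$ and $\tau(h)=1$. By Eq.~\eqref{eq:twirl}, $h=\sum_s\overline{\lambda_s}u_sW_s$. Put
\begin{equation}
\Gamma=\|h\|_2^2=\sum_s|\lambda_su_s|^2\geq1,\qquad A=\sum_{1\leq\wt(s)\leq2t}|\lambda_s|^2.
\end{equation}
Equation~\eqref{eq:small} implies $A\leq4\Gamma$. Together with Lemma~\ref{lem:mw}, it also gives $KV^2\Gamma\leq q^nV(1+\delta A)$. Hence
\begin{equation}\label{eq:density}
KV/q^n\leq\Gamma^{-1}+4\delta.
\end{equation}

It remains to bound $\Gamma$ from below. Since $\tau(gH)=0$ and $H$ has degree at most $2t$, the Cauchy--Schwarz inequality gives
\begin{equation}
\tau(hH)=\tau\big((h-g)H\big)\leq\delta\sqrt A\,\|H\|_2\leq2\delta\ell\beta\sqrt\Gamma.
\end{equation}
By Eq.~\eqref{eq:Pi},
\begin{equation}
1=\tau(h)\leq\tau(h\Pi)+\epsilon^{-2}\tau(hH)\leq\sqrt\Gamma\left(\sqrt\mu+2\delta\ell\beta\epsilon^{-2}\right).
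\end{equation}
Because $\Gamma^{-1/2}+\sqrt\mu\leq2$, it follows that $\Gamma^{-1}\leq\mu+4\delta\ell\beta\epsilon^{-2}$. Equation~\eqref{eq:density} now yields
\begin{equation}\label{eq:asym}
KV/q^n\leq\mu+C/n,\qquad C=16t^2\left(1+\ell\beta\epsilon^{-2}\right).
\end{equation}

Finally take $c=\lceil2C/\mu\rceil\geq8t^2$, and let $n\geq c$. For $i\geq1$ we have $\binom{n-c}{i}\leq(1-c/n)\binom ni$. Thus $V_t(n-c)\leq V-(c/n)(V-1)\leq V(1-c/(2n))$, and
\begin{equation}
KV_t(n-c)/q^n\leq\mu\left(1+\frac{c}{2n}\right)\left(1-\frac{c}{2n}\right)\leq\mu.\qedhere
\end{equation}
\end{proof}

\begin{corollary}\label{cor:half}
Every degenerate $(\!(n,K,3)\!)$ qubit code satisfies $K(3n+1)\leq\left(\frac12+O(1/n)\right)2^n$, with an absolute implied constant. The constant $1/2$ cannot be lowered.
\end{corollary}
\begin{proof}
The bound is Eq.~\eqref{eq:asym} with $q=2$ and $t=\ell=1$. Appending one qubit in the state $|0\rangle$ to a perfect code gives a degenerate code with $K(3n-2)=2^{n-1}$, and $n$ can be arbitrarily large.
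\end{proof}

Appending $\ell$ qubits shows in the same way that, for $q=2$ and $t=1$, the factor $2^{-\ell}$ in Theorem~\ref{thm:nonadd} is optimal for every $\ell$.

\section{Conclusion}

We have shown that the bound of Nemec and Tansuwannont holds, in a stronger form, for qubit stabilizer codes with $k\geq1$ at every length at which it is defined. Table~\ref{tab} compares the two results for $\ell=1$. The gain over Eq.~\eqref{eq:QHB} tends to $\ell$ logical qubits as $n$ grows, although at short lengths Eq.~\eqref{eq:QHB} can still be the stronger bound. We have also shown that long degenerate codes lose a constant factor whether or not they are additive.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccccc}
$t$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
Threshold $N(1,t)$ in \cite{NT} & 12 & 60 & 150 & 288 & 470 & 696 & 980\\
Shortening in \cite{NT} & 2 & 4 & 6 & 8 & 10 & 12 & 14\\
Shortening in Corollary~\ref{cor:all} & 2 & 3 & 5 & 6 & 7 & 9 & 10
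\end{tabular}
\caption{The case $\ell=1$. Corollary~\ref{cor:all} has no threshold. For $t=1$, the lengths below $12$ were checked separately in \cite{NT}.}
\label{tab}
\end{table}

Several questions remain. We have not removed the admissibility hypothesis for $q>2$, and we do not know whether the shortening in Theorem~\ref{thm:all} is optimal for $t\geq2$. The constant $c$ in Theorem~\ref{thm:nonadd} is large, and we have not tried to optimize it. Unless $(q,t)=(2,1)$, the factor $1-q^{-t}$ is weaker than the factor $1/q$ obtained for stabilizer codes, and we do not know the best factor for nonadditive codes. Finally, Ref.~\cite{NT} asks whether degeneracy or impurity is the right hypothesis for general codes. Theorem~\ref{thm:nonadd} shows that degeneracy suffices. It does not decide whether impurity alone does.

\appendix
\section*{Appendix}

We first prove the two facts about Hamming balls used for stabilizer codes, and then prove Proposition~\ref{prop:sv}.

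\begin{lemma}\label{lem:adm}
For all $q\geq2$ and $t\geq1$, every integer $m\geq7t$ is admissible.
\end{lemma}
\begin{proof}
Write $V=V_t(m)$. It suffices to show that $I(j)\leq2^{-j}V$ and $L(j)\geq2^{-j/2}V$ for $0\leq j\leq2t$.

Let $s$ have support $J$ of size $j$, and let $x$ be uniform in $B$, with support $T$. For any set $U$ of coordinates, conditioning on $|T|$ gives $\Pr[U\subseteq T]\leq(t/m)^{|U|}\leq7^{-|U|}$. A coordinate $i\in J$ contributes $-1$ to $\nu(x)$ if $x_i=0$, contributes $+1$ if $x_i=s_i$, and contributes $0$ otherwise. Given $T$, the nonzero coordinates of $x$ are independent and uniform. So in the conditional expectation of $4^{\nu(x)}$, each $i\in J\setminus T$ gives a factor $1/4$, and each $i\in J\cap T$ gives a factor $(\gamma+3)/\gamma\leq2$. Since $1+\sgn\nu\leq4^\nu$ for integers $\nu$, Eq.~\eqref{eq:inter} yields
\begin{equation}
\frac{I(j)}{V}\leq4^{-j}\,\Ex\,8^{|J\cap T|}=4^{-j}\sum_{U\subseteq J}7^{|U|}\Pr[U\subseteq T]\leq2^{-j}.
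\end{equation}

Next let $F_j(z)=(1-z)^{j-1}(1+\gamma z)^{m-j}$. Differentiation gives
\begin{equation}
q^2zF_j'=\gamma(m-j)(F_j-F_{j+1})-(j-1)(F_{j-1}-F_j).
\end{equation}
Take coefficients of $z^t$ and put $\rho_j=L(j+1)/L(j)$. For $1\leq j<2t$, provided $L(j-1)$ and $L(j)$ are positive, we get
\begin{equation}\label{eq:rec}
1-\rho_j=\frac{q^2t+(j-1)(\rho_{j-1}^{-1}-1)}{\gamma(m-j)}.
\end{equation}
Note that $q^2/\gamma\leq4/3$ and $1/\gamma\leq1/3$. We have $L(0)=V$ and
\[
\rho_0=1-\frac{q^2}{\gamma}\Pr[1\in T]\geq\frac{17}{21}>\frac34.
\]
If $1\leq j<t$ and $\rho_{j-1}\geq3/4$, then Eq.~\eqref{eq:rec} gives $1-\rho_j\leq(4t+t/3)/(18t)<1/4$. If $t\leq j<2t$ and $\rho_{j-1}\geq2/3$, it gives $1-\rho_j\leq(4t+t)/(15t)=1/3$. By induction, $\rho_0,\dots,\rho_{t-1}\geq3/4$ and $\rho_t,\dots,\rho_{2t-1}\geq2/3$. For $j\leq2t$, at least half of the factors of $L(j)/V=\rho_0\cdots\rho_{j-1}$ belong to the first group. Since $\frac34\cdot\frac23=\frac12$, we conclude that $L(j)/V\geq2^{-j/2}$.
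\end{proof}

\begin{lemma}\label{lem:growth}
Let $q=2$, $t\geq2$, and $v=\lfloor(4t+1)/3\rfloor$. Every integer $m\geq0$ is admissible or satisfies
\begin{equation}\label{eq:growth}
\lceil\log_2V_t(m+v)\rceil\geq\lceil\log_2V_t(m)\rceil+1.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:adm} we may assume $m\leq7t-1$. The ratio
\begin{equation}\label{eq:ratio}
\frac{V_t(u+1)}{V_t(u)}=1+\frac{3V_{t-1}(u)}{V_t(u)}
\end{equation}
is nonincreasing in $u$. Indeed, $V_{t-1}(u)=V_t(u)$ for $u<t$, and for $u\geq t$ each quotient $\binom ui/\binom ut$ with $i<t$ decreases. Thus, if $V_t(m+v)\geq2V_t(m)$ for one value of $m$, then Eq.~\eqref{eq:growth} holds for that value and all smaller ones.

Let $t\geq5$, so that $v\geq7$. For $u\geq t$ we have $3^t\binom ut\leq\frac{3(u-t+1)}{t}V_{t-1}(u)$, and hence $V_t(u)\leq\frac{3u}{t}V_{t-1}(u)$. The ratio in Eq.~\eqref{eq:ratio} is therefore at least $9/8$ for all $u\leq8t$. Since $m+6\leq8t$ and $(9/8)^7>2$, the claim follows.

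For $t=4$ we have $v=5$ and $m\leq27$. It suffices that $V_4(32)=3051241$ exceeds twice $V_4(27)=1503766$.

For $t=3$ we have $v=4$ and $m\leq20$. The values $V_3(20)=32551$ and $V_3(16)=16249$ settle $m\leq16$. The inequalities $V_3(20)<2^{15}<V_3(21)=37864$ settle $17\leq m\leq20$.

For $t=2$ we have $v=3$ and $m\leq13$. The values of $\lceil\log_2V_2(m)\rceil$ for $m=0,\dots,16$ are
\[
0,\ 2,\ 4,\ 6,\ 7,\ 7,\ 8,\ 8,\ 9,\ 9,\ 9,\ 10,\ 10,\ 10,\ 10,\ 10,\ 11,
\]
so Eq.~\eqref{eq:growth} holds unless $m\in\{11,12\}$. These two lengths are admissible. Direct counting gives $(I(1),\dots,I(4))=(12m-8,\,6m+4,\,18,\,6)$, and Eq.~\eqref{eq:adm} follows from the values
\[
\begin{array}{c|c|c|c}
m&V_2(m)&I(1),\dots,I(4)&L(1),\dots,L(4)\\ \hline
11&529&124,\ 70,\ 18,\ 6&405,\ 297,\ 205,\ 129\\
12&631&136,\ 76,\ 18,\ 6&495,\ 375,\ 271,\ 183
\end{array}
\]
computed with Eq.~\eqref{eq:lloyd}.
\end{proof}

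The proof of Proposition~\ref{prop:sv} follows a dichotomy familiar from Boolean analysis \cite{DSTW}: either some variable is influential, or the polynomial behaves like a Gaussian polynomial. The next two lemmas are versions of Bonami's inequality \cite{Bon} and of the invariance principle of Mossel, O'Donnell, and Oleszkiewicz \cite{MOO}. Operator versions appear in \cite{MO,QY}, and the replacement of basis operators by Gaussian variables is taken from Qin and Yao \cite{QY}. We include proofs in the form we need, which allows non-Hermitian operators.

A \emph{hybrid polynomial} is a random operator
\begin{equation}
F=\sum_{\alpha\in\{0,\dots,\gamma\}^n}c_\alpha\,e_{1,\alpha_1}\cdots e_{n,\alpha_n},\qquad c_\alpha\in\mathbb{C}.
\end{equation}
Here $e_{i,0}=\id$. For each site $i$, the elements $e_{i,1},\dots,e_{i,\gamma}$ are either an orthonormal basis of the traceless Hermitian operators on qudit $i$, or standard real Gaussian variables, all of which are independent. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. The degree of $F$ is the largest $|\alpha|$ with $c_\alpha\neq0$; for ordinary operators this agrees with the earlier definition. The norms $\|F\|_p=(\Ex\,\tau(|F|^p))^{1/p}$ obey H\"older's inequality, and $\|F\|_2^2=\sum_\alpha|c_\alpha|^2$.

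For a site $i$ we can write
\begin{equation}\label{eq:split}
F=F_0+\Delta,\qquad\Delta=\sum_{a=1}^{\gamma}e_{i,a}F_a,
\end{equation}
where $F_0,\dots,F_\gamma$ do not involve site $i$. The \emph{influence} of the site is $\Inf_i(F)=\|\Delta\|_2^2=\sum_{\alpha_i\neq0}|c_\alpha|^2$. If $F$ has degree at most $t$, then $\sum_i\Inf_i(F)\leq t\|F\|_2^2$.

\begin{lemma}\label{lem:hyper}
A hybrid polynomial of degree at most $t$ satisfies $\|F\|_4^2\leq\beta\|F\|_2^2$, where $\beta=(4q^3)^t$.
\end{lemma}
\begin{proof}
Expand $\Ex\,\tau(F^\dagger FF^\dagger F)$ using Eq.~\eqref{eq:split}. The terms with exactly one factor $\Delta$ or $\Delta^\dagger$ vanish. With $x=\|F_0\|_4$ and $y=\|\Delta\|_4$, H\"older's inequality gives
\begin{equation}
\|F\|_4^4\leq x^4+6x^2y^2+4xy^3+y^4\leq(x^2+4y^2)^2.
\end{equation}
We have $\|e_{i,a}\|_4^4\leq\max(q,3)\leq q^2$ and $\|e_{i,a}F_a\|_4=\|e_{i,a}\|_4\|F_a\|_4$. The triangle and Cauchy--Schwarz inequalities then give $y^2\leq\gamma q\sum_{a\geq1}\|F_a\|_4^2$. Hence $\|F\|_4^2\leq\|F_0\|_4^2+4q^3\sum_{a\geq1}\|F_a\|_4^2$. Induction on the number of sites yields $\|F\|_4^2\leq\sum_\alpha(4q^3)^{|\alpha|}|c_\alpha|^2$.
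\end{proof}

\begin{lemma}\label{lem:inv}
For all $q\geq2$ and $t\geq1$ there are $\theta,\eta>0$ with the following property. If an operator $E$ has degree at most $t$, $\|E\|_2=1$, and $\Inf_i(E)\leq\eta^2$ for all $i$, then at least half of its singular values are at least $\theta$.
\end{lemma}
\begin{proof}
Let $f$ be the scalar polynomial obtained from $E$ by making every site Gaussian, so that $\Ex|f|^2=1$. The Carbery--Wright inequality \cite[Theorem 8]{CW} states that, for an absolute constant $C_0$, every nonzero real polynomial $p$ of degree at most $t$ in independent standard Gaussians satisfies
\[
\Pr\big[|p|\leq u\|p\|_2\big]\leq C_0tu^{1/t}\qquad\text{for all }u>0.
\]
The real or the imaginary part of $f$ has $2$-norm at least $1/\sqrt2$. So we can choose $\theta>0$, depending only on $t$, such that $\Pr[|f|\leq4\theta]\leq1/16$. Define
\begin{equation}
\Phi(F)=\Ex\,\tau\!\left(\theta^2(\theta^2+F^\dagger F)^{-1}\right).
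\end{equation}
Then $\Phi(f)\leq1/16+1/17<1/8$.

Let $\widetilde F=\left(\begin{smallmatrix}0&F\\F^\dagger&0\end{smallmatrix}\right)$. Its eigenvalues are the singular values of $F$ and their negatives. With the normalized trace on the doubled space, $\|\widetilde F\|_p=\|F\|_p$ and $\Phi(F)=\theta\operatorname{Im}\Ex\,\tau((\widetilde F-\mathrm{i}\theta)^{-1})$.

We pass from $E$ to $f$ one site at a time, which leaves the influences unchanged. At site $i$, use Eq.~\eqref{eq:split} and put $R=(\widetilde F_0-\mathrm{i}\theta)^{-1}$. The resolvent identity gives
\begin{equation}
(\widetilde F-\mathrm{i}\theta)^{-1}=R-R\widetilde\Delta R+R\widetilde\Delta R\widetilde\Delta R-(R\widetilde\Delta)^3(\widetilde F-\mathrm{i}\theta)^{-1}.
\end{equation}
Here $\widetilde\Delta=\sum_{a\geq1}e_{i,a}\widetilde F_a$, and neither $R$ nor $\widetilde F_a$ involves site $i$. For both kinds of site, $\Ex\,\tau(e_{i,a})=0$ and $\Ex\,\tau(e_{i,a}e_{i,b})=\delta_{ab}$ for $a,b\geq1$. The first three terms therefore have the same value under $\Ex\,\tau$ before and after the replacement. Each resolvent has operator norm at most $1/\theta$. By Lemma~\ref{lem:hyper}, the value of the last term has modulus at most
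\begin{equation}
\theta^{-4}\|\Delta\|_3^3\leq\theta^{-4}\|\Delta\|_2\|\Delta\|_4^2\leq\theta^{-4}\beta\Inf_i(E)^{3/2}.
\end{equation}
Summing over the sites gives $|\Phi(E)-\Phi(f)|\leq2\theta^{-3}\beta t\eta$. With $\eta=\theta^3/(16\beta t)$ we obtain $\Phi(E)\leq1/4$. Since $\theta^2/(\theta^2+x^2)>1/2$ for $0\leq x<\theta$, at most half of the singular values of $E$ are below $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sv}]
We use induction on $t$, starting from $\epsilon(q,0)=1$. Let $t\geq1$, normalize $\|E\|_2=1$, and take $\theta$ and $\eta$ from Lemma~\ref{lem:inv}. If every influence is at most $\eta^2$, then a fraction at least $1/2\geq q^{-t}$ of the singular values are at least $\theta$.

Otherwise $\Inf_i(E)>\eta^2$ for some $i$. Write $E=F_0+\sum_{a\geq1}e_{i,a}F_a$ as in Eq.~\eqref{eq:split}. For orthonormal vectors $\phi,\psi$ of qudit $i$, the operator
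\begin{equation}
E'=\langle\phi|E|\psi\rangle=\sum_{a\geq1}\langle\phi|e_{i,a}|\psi\rangle F_a
\end{equation}
acts on the other $n-1$ qudits. It has degree at most $t-1$, because orthogonality removes $F_0$.

Choose $(\phi,\psi)$ according to Haar measure. Then $|\psi\rangle\langle\phi|$ is a Hilbert--Schmidt unit vector in the $\gamma$-dimensional space of traceless matrices, on which unitary conjugation acts irreducibly. By Schur's lemma,
\[
\Ex\Big[\overline{\langle\phi|e_{i,a}|\psi\rangle}\,\langle\phi|e_{i,b}|\psi\rangle\Big]=\frac{q}{\gamma}\,\delta_{ab}.
\]
Hence some pair satisfies $\|E'\|_2^2\geq(q/\gamma)\Inf_i(E)\geq\eta^2/q$.

By induction, at least $q^{n-1}q^{-(t-1)}=q^{n-t}$ singular values of $E'$ are at least $\epsilon(q,t-1)\eta/\sqrt q$. In suitable orthonormal bases $E'$ is a submatrix of $E$. So for each $j$, the $j$-th largest singular value of $E$ is at least that of $E'$. The proposition follows with $\epsilon(q,t)=\min\{\theta,\ \epsilon(q,t-1)\eta/\sqrt q\}$.
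\end{proof}

\end{document}
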